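# THE OPTIMAL TRADE-OFF BETWEEN ACCURACY AND STABILITY FOR THE ANALYTIC CENTER OF A POLYTOPE WITH ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how sensitive an approximate analytic center of the polytope $P=\{x\in R^n\mid Ax=b,\ e^Tx=1,\ x\ge0\}$ must be to errors in $A\in R^{m\times n}$ and $b$. The errors are measured in an arbitrary norm, relative to the distance to infeasibility, which is assumed to be positive. Their effect is measured by the relative changes of the coordinates. For $n\ge 2m$, the exact analytic center amplifies errors by a worst case factor between $n$ and $2n$. Among all rules that depend only on $P$ and keep a fraction $1-\lambda$ of the largest geometric mean of the coordinates, the least worst case factor has order $\min\{n,(m+\ln(1+\lambda n))/\lambda\}$. It equals $(2+o(1))m/\lambda$ when $\ln(\lambda n)\ll m\ll\lambda n$. The improvement over the analytic center is achieved by an explicit average over a dual polytope. Our upper bound also covers systems that the errors have made infeasible, provided that a residual larger than the errors is tolerated.

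*Mathematics subject classification:* 65K05, 90C31, 90C51.

*Key words:* Analytic center, Ill-conditioning, Data errors, Distance to infeasibility, Stability, Worst case lower bound.

## 1. Introduction

When a polytope is built from measurements, its analytic center inherits their errors. We study this effect for the problem

$$
\begin{aligned}
\min\quad&-\sum_{j=1}^n\ln x_j\\
\text{s.t.}\quad&Ax=b,\quad e^Tx=1,\quad x>0,
\end{aligned}\tag{1.1}
$$

where $e=(1,\dots,1)^T$, and both $A\in R^{m\times n}$ and $b\in R^m$ are inexact. The equation $e^Tx=1$ is exact, and results from scaling the variables of a polytope in standard form.

Wang, Dai and Xu [13] met the unscaled problem in the reconstruction of neutron spectra. They replace it by a first phase linear program, whose matrix is well conditioned when $m\ll n$, and compute the analytic center of the optimal set. If the measured polyhedron is bounded and has a positive point, the result is its exact analytic center. But with inexact data, a nearly optimal solution of (1.1) is as acceptable as the optimal one. This suggests a question: *how much less sensitive to the errors can the answer be made, if a given loss in the objective of (1.1) is allowed?*

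Earlier sensitivity results concern exact solutions. Renegar [11] developed the perturbation theory of linear programs in terms of the distance to infeasibility, and Nunez and Freund [10] used it to bound the change of the central path under perturbations of all the data. Holder, Sturm and Zhang [4] showed that the marginal derivatives of the central optimal solution are bounded for a fixed matrix. In complexity theory, the volumetric, universal and Lewis weight barriers [12, 9, 6] replace the number of inequalities, partly or wholly, by the dimension. They are not designed to solve (1.1) approximately. We know of no earlier upper or lower bound for the trade-off asked for above.

We answer the question for all $n\ge2m$ and every norm on $R^m$. Suppose that the answer depends only on the polytope, and that the geometric mean of its coordinates is at least $1-\lambda$ times the largest possible one. Measure the errors relative to the distance to infeasibility. Then the least worst case factor by which errors are turned into relative changes of the coordinates has order

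$$
\Psi(m,n,\lambda)=\min\Big\{n,\ \frac{m+\ln(1+\lambda n)}{\lambda}\Big\},\qquad 0\le\lambda\le1,\tag{1.2}
$$

where $\Psi(m,n,0)=n$. Thus a fixed percentage of loss reduces the factor from order $n$ to order $m+\ln n$, and no larger loss reduces the order further. When $\ln(\lambda n)\ll m\ll\lambda n$ we also find the leading constant.

Two ideas are borrowed. The first is to replace an optimizer by a Gibbs distribution in order to control ratios. This is the exponential mechanism of McSherry and Talwar [8]; see [3] for a geometric version and [2] for trade-offs of soft maximum functions. Our logarithmic lower bounds use the packing argument of that literature. The second is to obtain exact linear relations by integrating a gradient, as is done for conjugate priors [1] and for barycentric coordinates defined by polar polytopes [5]. The new ingredient is a dual density for which feasibility, near optimality and optimal stability hold together, with errors in the matrix as well as in the right-hand side.

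Section 2 gives the definitions and treats the exact analytic center. In Section 3 we construct the stable center and analyse it. Section 4 contains the matching lower bounds, and Section 5 some closing remarks.

## 2. Reformulation

Suppose that $\{x\ge0\mid\hat Ax=\hat b\}$ is bounded and contains a nonzero point. By Gordan's theorem there is a vector $w$ with $\hat A^Tw>0$. Rescaling $x_j$ by the factor $w^T\hat a_j/w^T\hat b$ produces the equation $e^Tx=1$ and changes the objective only by a constant. Our bounds refer to errors in the scaled data.

For nonnegative data one may take $w=e$. If each entry is then multiplied by a factor between $\exp(-\varepsilon)$ and $\exp(\varepsilon)$, each scaled column and the scaled right-hand side move by at most $\varepsilon$ in the $\ell_1$ norm.

Put $C=A-be^T$, with columns $c_1,\dots,c_n$. Fix a norm $\|\cdot\|$ on $R^m$, with unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. For $\delta\ge0$ denote

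$$
\begin{gathered}
\mathcal S=\{x\in R^n\mid e^Tx=1,\ x\ge0\},\qquad K(C)=\operatorname{conv}\{c_1,\dots,c_n\},\\
P_\delta(C)=\{x\in\mathcal S\mid\|Cx\|\le\delta\},\qquad P(C)=P_0(C),\\
\|C\|=\max_j\|c_j\|,\qquad \rho(C)=\min_{\|u\|_*=1}\max_jc_j^Tu .
\end{gathered}
$$

Errors $\Delta A,\Delta b$ change $C$ by at most $\|\Delta A\|+\|\Delta b\|$. The following facts are standard.

**Lemma 2.1.**

1. *We have $|\rho(C')-\rho(C)|\le\|C'-C\|$.*
2. *For $\tau,\delta\ge0$, we have $\tau\mathcal B\subset K(C)+\delta\mathcal B$ if and only if $\tau\le\rho(C)+\delta$.*
3. *The set $P(C)$ is nonempty if and only if $\rho(C)\ge0$, and then $\rho(C)=\inf\{\|C'-C\|\mid P(C')=\emptyset\}$. Moreover, $\rho(C)>0$ if and only if $C$ has rank $m$ and $P(C)$ has a positive point.*

*Proof.* Item 1 is immediate, and item 2 follows by comparing support functions. By item 2, $\rho(C)\ge0$ means $0\in K(C)$, and $\rho(C)>0$ means $0\in\operatorname{int}K(C)$. This gives both equivalences in item 3. The infimum is at least $\rho(C)$ by item 1. Conversely, let $u$ attain the minimum defining $\rho(C)$, and take $z$ with $\|z\|=u^Tz=1$. Subtracting $\tau z$ from every column makes the polytope empty whenever $\tau>\rho(C)$. $\square$

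Quotients of vectors are taken componentwise. Write $\operatorname{osc}(h)=\max_jh_j-\min_jh_j$, and define

$$
G(x)=\Big(\prod_{j=1}^nx_j\Big)^{1/n},\qquad d(x,x')=\operatorname{osc}\big(\ln(x'/x)\big).
$$

Here $d$ is Hilbert's projective metric. For positive $x,x'\in\mathcal S$ it satisfies

$$
\max_j|\ln(x'_j/x_j)|\le d(x,x')\le2\max_j|\ln(x'_j/x_j)|.\tag{2.1}
$$

**Definition 2.1.** *Let $0\le\lambda\le1$. A* center with loss $\lambda$ *assigns to each $C$ with $\rho(C)>0$ a positive point $x(C)\in P(C)$, depending only on the set $P(C)$, such that*

$$
G(x(C))\ge(1-\lambda)\max_{z\in P(C)}G(z).
$$

*Its* stability constant *is the least $\kappa\in[0,\infty]$ such that*

$$
d(x(C),x(C'))\le\kappa\ln\frac{\rho(C)}{\rho(C)-\|C'-C\|}\quad\text{whenever }0<\|C'-C\|<\rho(C).\tag{2.2}
$$

*The infimum of these constants over all centers with loss $\lambda$ is denoted by $\kappa^*(m,n,\lambda)$.*

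The only center with loss $0$ is the analytic center, while loss $1$ imposes no accuracy at all. For small errors, the right side of (2.2) is asymptotic to $\kappa\|C'-C\|/\rho(C)$.

For a continuously differentiable center, let $\dot x$ be the derivative in a direction $E\in R^{m\times n}$. To prove (2.2) it suffices to show that

$$
\operatorname{osc}(\dot x/x)\le\kappa\|E\|/\rho(C)\quad\text{for all }C,E.\tag{2.3}
$$

Indeed, one integrates along the segment from $C$ to $C'$ and uses item 1 of Lemma 2.1. For the analytic center, the usual projection argument of interior point theory gives such a bound.

**Theorem 2.1.** *The stability constant of the analytic center is at most $2n$.*

*Proof.* Write $\rho=\rho(C)$ and $X=\operatorname{diag}(x)$. The optimality condition of (1.1) is

$$
e/x=n(e-C^Tu),\tag{2.4}
$$

and $(x,u)$ depends smoothly on $C$ by the implicit function theorem. Since $c_j^Tu<1$ for all $j$, we have $\|u\|_*\le1/\rho$.

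By scaling $E$ and changing its sign, we may assume that $\|E\|=\rho$ and $u^TEx\le0$. Let $h=\dot x/x$, and let $Q$ be the orthogonal projection onto the row space of $M=\binom{e^T}{C}X$. By (2.4), $Qe=e$. Differentiating (2.4) gives $h=nXE^Tu+nXC^T\dot u$, so

$$
\|(I-Q)(h+e)\|_2\le n\|XE^Tu\|_1\le n.
$$

Since $\|Ex\|\le\rho$, Lemma 2.1 provides $z\in\mathcal S$ with $Cz=-Ex$. Differentiating the constraints gives $M(h+e)=M(z/x)$. Hence

$$
\|Q(h+e)\|_2\le\|z/x\|_1=n(1-u^TCz)\le n.
$$

Therefore $\operatorname{osc}(h)\le\sqrt2\,\|h+e\|_2\le2n$, which is (2.3). $\square$

## 3. A Stable Center and Its Analysis

By (2.4), the analytic center is obtained from the slacks $e-C^Tu$ at a single dual point. We will instead average over all dual points, with a weight that has two factors. A power of the geometric mean of the slacks ensures accuracy. A power of their soft minimum keeps the weight away from the boundary, whose position is affected by the errors.

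Fix $0<\lambda\le1$ and set

$$
\begin{gathered}
p=1+\log_2(1+2\lambda n),\qquad \ell=2(p+1),\qquad k=\ell+\sqrt{2\ell(m+\ell)},\\
\theta=\ell/k,\qquad\Lambda=(m+k)/\lambda,\qquad\beta=(1-\lambda)\Lambda .
\end{gathered}\tag{3.1}
$$

Note that $k>4$, $\theta<1/2$ and $\Lambda=m+k+\beta$. For $t\in R^n$ with $t>0$ define

$$
H(t)=\Big(\sum_{l=1}^nt_l^{-p}\Big)^{-1/p},\qquad\pi_j(t)=\Big(\frac{H(t)}{t_j}\Big)^p,\qquad W(t)=G(t)^\beta H(t)^k .
$$

Then $\sum_j\pi_j=1$, and the partial derivatives of $W$ are

$$
\partial_jW=W\zeta_j=\frac\beta nF_{j,1}+kF_{j,p+1},\tag{3.2}
$$

where

$$
\zeta_j=\frac{\beta/n+k\pi_j}{t_j},\qquad F_{j,a}=G^\beta H^{k+a-1}t_j^{-a}.
$$

We extend $W$ and $F_{j,a}$ by zero outside the open positive orthant.

In order to include infeasible data, we allow a residual tolerance $\delta\ge0$ and assume only that $\rho_\delta=\rho(C)+\delta>0$. Let

$$
t_j(u)=1-c_j^Tu-\delta\|u\|_*,\qquad U=\{u\in R^m\mid t(u)>0\}.
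$$

The set $U$ is open and convex and contains $0$. By the definition of $\rho(C)$,

$$
\|u\|_*<1/\rho_\delta\quad\text{for all }u\in U.\tag{3.3}
$$

We abbreviate $\int_Uf(t(u))\,du$ to $\int f$. Let $\mathbb E$ denote expectation under the density $W(t(u))/\int W$ on $U$. Our center is the point $x=x_{\lambda,\delta}(C)$ given by

$$
x_j=\frac{\mathbb E\,\zeta_j}{\Lambda}=\frac{\int\partial_jW}{\Lambda\int W},\qquad j=1,\dots,n.\tag{3.4}
$$

The analysis rests on two lemmas. The first shows that little cancellation occurs in the sum of the partial derivatives of $F_{j,a}$. Its proof is an elementary calculation, which is given in the appendix.

**Lemma 3.1.** *Let $a\in\{1,p+1\}$, $F=F_{j,a}$ and*

$$
\omega=\sum_{l=1}^n\frac{\beta/n+(k+a-1)\pi_l}{t_l}.
$$

*Then $F$ and $W$ are continuously differentiable on $R^n$, and for $t>0$,*

$$
F\omega\le\frac1{1-\theta}\sum_l\partial_lF,\qquad\sum_l|\partial_lF|\le\frac{1+\theta}{1-\theta}\sum_l\partial_lF.\tag{3.5}
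$$

The second lemma evaluates the integral of that sum exactly, whatever the data may be.

**Lemma 3.2.** *For $F$ as in Lemma 3.1, we have*

$$
\int\sum_l\partial_lW=\Lambda\int W,\qquad\int\sum_l\partial_lF=(\Lambda-1)\int F.\tag{3.6}
$$

*Proof.* Let $f$ be $W$ or $F$. It is positively homogeneous of degree $D=\beta+k$ or $D=\beta+k-1$, respectively. For $\tau>0$ we have $t(\tau u)=e+\tau(t(u)-e)$ and

$$
\int_{R^m}f(t(\tau u))\,du=\tau^{-m}\int f .
$$

By Lemma 3.1 and (3.3) we may differentiate under the integral at $\tau=1$. This gives $\int(t-e)^T\nabla f=-m\int f$. Since $t^T\nabla f=Df$, we obtain $\int e^T\nabla f=(m+D)\int f$. $\square$

**Theorem 3.1.** *Let $0<\lambda\le1$, $\delta\ge0$ and $\rho_\delta=\rho(C)+\delta>0$. Put $x=x_{\lambda,\delta}(C)$ and*

$$
\Gamma=\frac2\lambda\Big(\sqrt{m+\ell}+\sqrt{2\ell}\Big)^2,\qquad\ell=4+2\log_2(1+2\lambda n).
$$

1. *The point $x$ is positive and belongs to $P_\delta(C)$.*
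2. *Every $z\in P_\delta(C)$ satisfies $(1-\lambda)\sum_jz_j/x_j\le n$. In particular, $G(x)\ge(1-\lambda)G(z)$, and $x_j\ge(1-\lambda)z_j/n$ for all $j$.*
3. *If $\|C'-C\|<\rho_\delta$, then*
$$
d\big(x_{\lambda,\delta}(C),x_{\lambda,\delta}(C')\big)\le\Gamma\ln\frac{\rho_\delta}{\rho_\delta-\|C'-C\|}.
$$
4. *The map $x_{\lambda,0}$ is a center with loss $\lambda$. It does not depend on the norm, and for every norm its stability constant is at most $\Gamma$.*

*Proof.* 1. Positivity is clear, and $e^Tx=1$ by (3.6). The function $u\mapsto W(t(u))$ is Lipschitz and has compact support, so its gradient has integral zero. The gradient $g(u)$ of $\|u\|_*$ exists almost everywhere and satisfies $\|g(u)\|\le1$. Therefore

$$
\sum_jc_j\int\partial_jW=-\delta\int_U\Big(\sum_j\partial_jW(t(u))\Big)g(u)\,du .
$$

All $\partial_jW$ are nonnegative. Taking norms and using (3.6), we get $\|Cx\|\le\delta$.

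2. By (3.4) and Jensen's inequality,

$$
x_j\ge\frac{\beta}{n\Lambda}\,\mathbb E\frac1{t_j}\ge\frac{1-\lambda}{n\,\mathbb Et_j}.
$$

For $z\in P_\delta(C)$ we have $z^Tt(u)=1-u^TCz-\delta\|u\|_*\le1$. Hence $(1-\lambda)\sum_jz_j/x_j\le n\,\mathbb E(z^Tt)\le n$. The two consequences follow from the arithmetic-geometric mean inequality and by keeping one term of the sum.

3. Let $C$ move in the direction $E$. By (3.3), on $U$ each slack has a derivative of absolute value at most $\|E\|/\rho_\delta$. The function $F=F_{j,a}$ is continuously differentiable on $R^n$, and the sets $U$ are uniformly bounded for nearby data. So we may differentiate under the integral, and (3.5) and (3.6) give

$$
\Big|\Big(\int F\Big)^{\displaystyle\cdot}\,\Big|\le\frac{\|E\|}{\rho_\delta}\int\sum_l|\partial_lF|\le\frac{\|E\|}{\rho_\delta}\cdot\frac{1+\theta}{1-\theta}\,\Lambda\int F.
$$

By (3.2), $\int\partial_jW$ is a nonnegative combination of two such integrals, and so it obeys the same relative bound. The denominator in (3.4) is common to all $j$ and does not affect the oscillation. Hence

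$$
\operatorname{osc}(\dot x/x)\le2\Lambda\,\frac{1+\theta}{1-\theta}\cdot\frac{\|E\|}{\rho_\delta}.
$$

With $y=k-\ell=\sqrt{2\ell(m+\ell)}$, we find

$$
2\Lambda\frac{1+\theta}{1-\theta}=\frac2\lambda\cdot\frac{(m+\ell+y)(y+2\ell)}{y}=\frac2\lambda(m+3\ell+2y)=\Gamma .
$$

Integrating along the segment from $C$ to $C'$ proves item 3.

4. If $\rho(C)>0$, then $P(C)$ has a positive point and therefore spans the null space of $C$. So two such matrices with the same polytope satisfy $C'=TC$ for an invertible $T$. For $\delta=0$, a linear change of the variable $u$ shows that (3.4) is the same for both. The norm does not occur in (3.4) when $\delta=0$. The remaining claims are items 1–3. $\square$

With a positive tolerance, the bound is free of any condition number.

**Corollary 3.1.** *Let $C^0$ be a matrix of any rank with $P(C^0)\ne\emptyset$, and let $\|C-C^0\|\le\varepsilon<\delta$. Then $x=x_{\lambda,\delta}(C)$ is defined, even if $P(C)$ is empty, and*

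$$
\|C^0x\|\le\delta+\varepsilon,\qquad G(x)\ge(1-\lambda)\max_{z\in P(C^0)}G(z),\qquad d\big(x,x_{\lambda,\delta}(C^0)\big)\le\Gamma\ln\frac\delta{\delta-\varepsilon}.
$$

*Proof.* By Lemma 2.1, $\rho(C^0)+\delta\ge\delta$ and $\rho(C)+\delta\ge\delta-\varepsilon>0$. Also $P(C^0)\subset P_\delta(C)$. Apply items 1 and 2 of Theorem 3.1 at $C$, and item 3 at $C^0$. $\square$

The functions $G$ and $H$ are concave and increasing, and each $t_j(u)$ is concave. Hence the density in (3.4) is log-concave, and sampling methods for such densities apply, see, e.g., [7]. This suggests the following way to evaluate the center.

**Algorithm 3.1. A Sampling Algorithm for the Stable Center**

**Step 1.** Given $C,\lambda,\delta$ and a sample size $N$, compute the parameters (3.1).

**Step 2.** Draw independent points $u^{(1)},\dots,u^{(N)}$ from the density proportional to $W(t(u))$.

**Step 3.** Return $\hat x_j=\frac1{N\Lambda}\sum_{i=1}^N\zeta_j(t(u^{(i)}))$ for $j=1,\dots,n$.

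**Theorem 3.2.** *Let $0<\lambda<1$ and $\rho_\delta>0$, and suppose that the sampling in Step 2 is exact. Then $\hat x$ is an unbiased estimate of $x=x_{\lambda,\delta}(C)$, and for every $j$,*

$$
\mathbb E\Big(\frac{\hat x_j}{x_j}-1\Big)^2\le\frac{2n}{(1-\lambda)N}\Big(1+\frac{\|C\|}{\rho_\delta}\Big).
$$

*Proof.* Unbiasedness is (3.4). For both values of $a$ we have $\zeta_j\le\omega$, and (3.5) and (3.6) give $\int F\omega\le2\Lambda\int F$. By (3.2), $\int W\zeta_j^2\le2\Lambda\int\partial_jW$, that is, $\mathbb E(\zeta_j/\Lambda)^2\le2x_j$. So the mean square relative error is at most $2/(Nx_j)$.

By item 2 of Theorem 3.1, it remains to find a point of $P_\delta(C)$ whose $j$-th coordinate is at least $\tau=\rho_\delta/(\rho_\delta+\|c_j\|)$. If $c_j=0$, take the unit vector $e_j$. Otherwise Lemma 2.1 gives $z\in\mathcal S$ and $v\in\delta\mathcal B$ with $Cz+v=-\rho_\delta c_j/\|c_j\|$. Then $C(\tau e_j+(1-\tau)z)=-(1-\tau)v$, so $\tau e_j+(1-\tau)z$ is such a point. $\square$

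Theorem 3.1 concerns the exact mean (3.4). The estimate $\hat x$ has the same properties only up to the sampling error.

## 4. Some Worst Case Examples

We now show that the bounds of Theorems 2.1 and 3.1 together are optimal for $\delta=0$. In all the examples a single equation carries the errors. A center depends only on the polytope, so the other equations may be rescaled freely, and this removes the influence of the norm.

**Lemma 4.1.** *Let $x(\cdot)$ be a center with stability constant $\kappa<\infty$. Let $C'=C+e_ig^T$, where $e_i$ is a coordinate vector of $R^m$, and put $h=\|g\|_\infty$.*

1. *If $\rho(C)>0$, $\pm e_i\in K(C)$ and $h<1$, then $\rho(C')>0$ and $d(x(C),x(C'))\le-\kappa\ln(1-h)$.*
2. *If every matrix $\bar C$ on the segment from $C$ to $C'$ satisfies $\rho(\bar C)>0$ and $\pm e_i\in K(\bar C)$, then $d(x(C),x(C'))\le\kappa h$.*

*Proof.* 1. Choose $z,u$ with $\|z\|=\|u\|_*=u^Tz=1$. Let $T_s$ map $e_i$ to $z$, and map the other coordinate vectors to $s$ times a fixed basis of $u^\perp$. Then $K(T_sC)$ contains $\pm z$. Since $0\in\operatorname{int}K(C)$, it also contains all vectors of $u^\perp$ of norm at most $cs$, for some $c>0$ independent of $s$.

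Every $v\in\mathcal B$ equals $(u^Tv)z+v'$, where $|u^Tv|\le1$, $v'\in u^\perp$ and $\|v'\|\le2$. By convexity, $\rho(T_sC)\ge(1+2/(cs))^{-1}$. Moreover $\|T_sC'-T_sC\|=h$. Thus $\rho(T_sC')>0$ for large $s$, and so $\rho(C')>0$. Multiplication by $T_s$ does not change the polytopes. Apply (2.2) to $T_sC$ and $T_sC'$, and let $s\to\infty$.

2. Divide the segment into $N$ equal parts, apply item 1 to each part, and let $N\to\infty$. $\square$

**Theorem 4.1.** *For any norm on $R^m$, the stability constant $\kappa$ of any center with loss $\lambda\in[0,1]$ satisfies the following bounds.*

1. *If $n\ge2m$, then $\kappa\ge2m\big/\big(\sqrt\lambda+\sqrt{2m/n}\big)^2$.*
2. *If $n\ge4m$, then $\kappa\ge\frac12\ln(n/2)$.*
3. *If $n\ge4m$ and $2/n\le\lambda\le1/30$, then $\kappa\ge\dfrac{\ln(\lfloor\lambda n\rfloor/4)}{30\lambda}$.*

*Proof.* We may assume that $\kappa<\infty$.

1. Let the columns of $C$ be $\pm e_1,\dots,\pm e_m$ and $n-2m$ zero vectors. Since $e/n\in P(C)$, the point $x=x(C)$ satisfies $nG(x)\ge1-\lambda$. Let $w$ be the sum of its coordinates belonging to the nonzero columns, and put $\alpha=2m/n$. Divide those coordinates by $1+s$, where $s>0$, and apply the arithmetic-geometric mean inequality. This gives

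$$
1-\frac{sw}{1+s}\ge(1-\lambda)(1+s)^{-\alpha}\ge1-\lambda-\alpha s .
$$

Hence $w\le(\lambda+\alpha s)(1+s)/s$. Taking the infimum over $s$, we get $w\le(\sqrt\lambda+\sqrt\alpha)^2$.

The coordinates $x_+,x_-$ belonging to the columns $e_i,-e_i$ are equal. Choose $i$ so that they are at most $w/(2m)$. For $0<h<1$ let $x'=x(C+he_ie^T)$. The $i$-th equation reads $x'_--x'_+=h$, and therefore Lemma 4.1 gives

$$
\ln(1+h/x'_+)\le d(x,x')\le-\kappa\ln(1-h).
$$

In particular $x'\to x$ as $h\downarrow0$. Dividing by $h$ and passing to the limit, we obtain $\kappa\ge1/x_+\ge2m/w$.

For items 2 and 3 we use a common construction. Split the indices into sets $J_+$ and $J_-$, with $|J_+|\ge2m$ and $|J_-|=q\ge2$. The first row of $C$ equals $1$ on $J_+$ and $-1$ on $J_-$. The other rows are the equations $x_l-x_{l'}=0$ for $m-1$ disjoint pairs of indices in $J_+$. The coordinates of $x=x(C)$ in $J_-$ sum to $1/2$, so we can fix $j\in J_-$ with

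$$
x_j\le1/(2q).\tag{4.1}
$$

We will change only entries of the first row in $J_-$, and will always leave at least one of them equal to $-1$. The convex hull of the columns then contains $\pm e_1$ and $e_1\pm e_i$ for $i\ge2$, so it has $0$ in its interior. Thus item 2 of Lemma 4.1 applies.

2. Take $q=n-2m\ge n/2$, and change the entries in $J_-\setminus\{j\}$ from $-1$ to $1$. Every point of the new polytope has $j$-th coordinate $1/2$. By (2.1) and (4.1), $2\kappa\ge\ln q$.

3. Take $q=\lfloor\lambda n\rfloor$, and put $\alpha=q/n\le\lambda$ and $\sigma=30\lambda\le1$. Change the $j$-th entry from $-1$ to $-1-\sigma$, and let $x'$ be the new center. For any point $z$ of the new polytope, the coordinates in $J_+$ sum to $(1+\sigma z_j)/2$. Therefore

$$
G(x')\le\Big(\frac{1+\sigma x'_j}{2(n-q)}\Big)^{1-\alpha}\Big(\frac1{2q}\Big)^\alpha .
$$

For comparison, let $z_j=1/4$, spread the mass $1/2+\sigma/8$ evenly over $J_+$, and spread the mass $1/4-\sigma/8\ge1/8$ evenly over $J_-\setminus\{j\}$. This point $z$ is feasible, and

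$$
G(z)\ge\Big(\frac{1+\sigma/4}{2(n-q)}\Big)^{1-\alpha}\Big(\frac1{8q}\Big)^\alpha .
$$

Suppose that $x'_j\le1/8$. Then $(1+\sigma x'_j)/(1+\sigma/4)\le1-\sigma/10$, and hence

$$
\ln(1-\lambda)\le\ln\frac{G(x')}{G(z)}\le-3\lambda(1-\alpha)+\alpha\ln4<-1.5\lambda .
$$

This is false for $0<\lambda\le1/30$. So $x'_j>1/8$, and (2.1) and (4.1) give $\kappa\sigma\ge\ln(q/4)$. $\square$

The example in item 1 has errors in $b$ only, whereas the logarithmic bounds use errors in $A$. We can now state the main result.

**Theorem 4.2.** *Let $n\ge2m$ and $0\le\lambda\le1$, and let $\Psi$ be defined by (1.2). For every norm on $R^m$ the following statements hold.*

1. *The stability constant of the analytic center lies between $n$ and $2n$.*
2. *We have $\frac1{140}\Psi(m,n,\lambda)\le\kappa^*(m,n,\lambda)\le76\,\Psi(m,n,\lambda)$.*
3. *If $m/(\lambda n)\to0$ and $\ln(\lambda n)/m\to0$, then $\kappa^*(m,n,\lambda)=(2+o(1))m/\lambda$, and the center $x_{\lambda,0}$ attains this asymptotic value.*

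*Proof.* 1. Combine Theorem 2.1 with item 1 of Theorem 4.1 for $\lambda=0$.

2. By item 1 we may assume that $\lambda>0$. Put $L=\ln(1+\lambda n)$. Since $\ell\le6+3L$, we have

$$
\Gamma\le\frac4\lambda(m+3\ell)\le\frac{76(m+L)}\lambda .
$$

The upper bound now follows from Theorems 2.1 and 3.1.

If $L\le6m$, item 1 of Theorem 4.1 gives

$$
\kappa^*\ge\frac m{\lambda+2m/n}\ge\frac14\min\Big\{n,\frac m\lambda\Big\}\ge\frac\Psi{28}.
$$

If $L>6m$, then $n\ge\lambda n>400m$, and both $n/2$ and $\lfloor\lambda n\rfloor/4$ exceed $\sqrt{1+\lambda n}$. For $\lambda\le1/30$, item 3 of Theorem 4.1 gives $\kappa^*\ge L/(60\lambda)$. For $\lambda>1/30$, item 2 of that theorem gives $\kappa^*\ge L/4\ge L/(120\lambda)$. Since $m+L\le7L/6$, both bounds are at least $\Psi/140$.

3. By Theorems 3.1 and 4.1, both $\kappa^*$ and the stability constant of $x_{\lambda,0}$ lie between

$$
\frac{2m}\lambda\Big(1+\sqrt{\frac{2m}{\lambda n}}\Big)^{-2}\qquad\text{and}\qquad\frac{2m}\lambda\Big(\sqrt{1+\frac\ell m}+\sqrt{\frac{2\ell}m}\Big)^2 .
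$$

The assumptions imply $\lambda n\to\infty$ and $\ell/m\to0$, which proves the claim. $\square$

## 5. Conclusions

For normalized polytopes with $n\ge2m$, we have determined how accuracy in (1.1) can be exchanged for stability under errors in $A$ and $b$. A loss below $m/n$ improves on the analytic center by at most a constant factor. A fixed positive loss reduces the worst case amplification to order $m+\ln n$, and no rule that selects a positive point from the polytope alone has a smaller order. With a residual tolerance larger than the errors, the same construction is stable regardless of the conditioning, even when the measured polytope is empty.

Three questions remain open. Our lower bounds assume that the equations are satisfied exactly, so the best constant for $\delta>0$ is not determined. They also assume that the center depends only on the polytope, and a rule that uses a particular error norm might do better for that norm. Finally, the sample bound in Theorem 3.2 grows linearly with $\|C\|/\rho_\delta$, and we have not tested Algorithm 3.1 numerically. It would be useful to have a deterministic interior point method with the same stability.

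## Appendix A. Proof of Lemma 3.1

*Proof.* For $t>0$, logarithmic differentiation gives

$$
\partial_lF=F\cdot\frac{\beta/n+(k+a-1)\pi_l-a\,\mathbf 1_{\{l=j\}}}{t_l}.\tag{A.1}
$$

Let $t_{\min}=\min_lt_l$. Since $H\le t_{\min}$, we have $F\le G^\beta t_{\min}^{k-1}$. By (A.1), $|\partial_lF|$ is at most a constant times $G^\beta t_{\min}^{k-2}$. As $k>4$, the extension of $F$ by zero is continuously differentiable. The same holds for $W$, by (3.2) and the bound $W\le G^\beta t_{\min}^k$.

Put $r_l=1/t_l$ and $R=\max_lr_l$. We claim that

$$
\omega\ge\frac\beta n\sum_lr_l+k\sum_l\pi_lr_l\ge\frac{kR}2.\tag{A.2}
$$

The first inequality holds because $a\ge1$. For the second, Hölder's inequality gives

$$
\sum_lr_l^p\le\Big(\sum_lr_l\Big)^{1/p}\Big(\sum_lr_l^{p+1}\Big)^{(p-1)/p}.
$$

With $\nu=\sum_lr_l/R\le n$, it follows that

$$
\sum_l\pi_lr_l=\frac{\sum_lr_l^{p+1}}{\sum_lr_l^p}\ge\Big(\frac{\sum_lr_l^p}{\sum_lr_l}\Big)^{1/(p-1)}\ge R\,\nu^{-1/(p-1)}.
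$$

If $\nu\le1+2\lambda n=2^{p-1}$, the right side is at least $R/2$, and (A.2) holds. Otherwise $n\ge\nu>2\lambda n$. Then $\lambda<1/2$, so $\beta\ge\Lambda/2\ge k/(2\lambda)$, and

$$
\frac\beta n\sum_lr_l=\frac{\beta\nu R}n\ge kR .
$$

This proves (A.2) in both cases.

By (A.2) and (3.1),

$$
a/t_j\le(p+1)R=\ell R/2\le\theta\omega .
$$

Summing (A.1) over $l$, we get

$$
\sum_l\partial_lF=F(\omega-a/t_j)\ge(1-\theta)F\omega,\qquad\sum_l|\partial_lF|\le F(\omega+a/t_j)\le(1+\theta)F\omega .
$$

These two inequalities give (3.5). $\square$
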